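# Price Spikes and a Phase Transition for the Peak Load in the Large Storage Limit of a Mean Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended mean field game for storage of Alasseur, Ben Tahar and Matoussi under the constraint that stored energy cannot be negative. Net productions are Ornstein–Uhlenbeck processes with local and common noise, the pricing rule is linear and the demand charge is quadratic. The costs of holding energy are convex and Lipschitz, and capacity and power are not capped. As storage becomes large, the equilibrium price splits into an explicit Gaussian term and a small scarcity premium, which converges after rescaling. We prove that the limiting premium has a power-law tail. Its exponent depends on a single number ρ, an explicit effective share of common noise which the tariff controls. The peak of the premium, and of the associated load, undergoes a phase transition at a universal value $\rho_c\in[2/3,\pi/4]$. For $\rho<\rho_c$ the peak has a power-law tail and a finite mean. For $\rho>\rho_c$ it exceeds $z$ with probability of order $1/z$, and its mean is infinite. The peak at $\rho=\rho_c$ is left open.

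**Keywords:** smart grid, storage, extended mean field games, common noise, state constraints, price spikes, demand charge, Bessel process.

## 1 Introduction

Batteries smooth electricity prices as long as they hold energy. When many of them run low together, their owners all return to the grid at once. Such episodes matter for the sizing of a power system, and demand charges are meant to limit them. They cannot occur in a linear-quadratic model, where a battery may go below zero and Gaussian production gives Gaussian prices.

**The model.** We start from the game of Alasseur, Ben Tahar and Matoussi [1]. A continuum of nodes, divided into groups, face local and common production shocks. Each node operates a battery and pays a spot price and a demand charge. One question of [1] is how the tariff shapes the effect of storage on the price, and the role of physical constraints is left there for future work. We impose the constraint $S_t\ge0$ and study these two questions when the stored energy is of order $1/\varepsilon$ and $\varepsilon\to0$.

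**Literature review.** The explicit solutions of [1], like those of the recent battery game of Hu, Ludkovski and Zhang [10], replace constraints by quadratic penalties. That stock-outs cause price spikes is classical in commodity economics; see Deaton and Laroque [5]. Hirth [9] studies load peaks caused by the simultaneous charging of home batteries.

Lasry and Lions [12] showed that an optimal drift confining a Brownian state blows up like the inverse distance to the boundary. Ergodic mean field games with this feature are solved by Porretta and Ricciardi [18] and, with interaction through controls, by Graber and Rosengartner [8]. These games have no common noise, so their aggregates do not fluctuate.

Boundary exponents that depend on a correlation appear in the work of Ledger [14] on stochastic PDEs, and in that of Mallein and Miłoś [16] on Brownian motion above a frozen Brownian wall. The latter is the closest to our Section 4. It also uses subadditivity and log-concavity, to obtain an almost sure exponent, whereas we need the exponents of moments. Our premium is comparable to a conditional expectation of the inverse of a Bessel-like process. Projections of the inverse Bessel process on other filtrations are studied by Föllmer and Protter [7] and Larsson [13]. Our criterion for the transition is analogous to that of Kahane and Peyrière [11] for multiplicative cascades.

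**Main contributions.** The equilibrium price has the form $P^\circ_t+\varepsilon\Pi^\varepsilon_{\varepsilon^2t}$, with $P^\circ$ explicit and Gaussian, and $\Pi^\varepsilon$ converges to a *scarcity premium* $\Pi$. Each group has an effective share of common noise $\rho^\gamma\in(0,1)$, given by (3.2). Let $\rho$ be the largest of them, and let $\Pi^*$ be the peak of $\Pi$ over an interior time interval. Under Assumption 2.1, Theorem 5.2 gives the following as $z\to\infty$.

- The premium has a power-law tail:
$$\mathbb P(\Pi_t>z)=z^{-\kappa(\rho)+o(1)},\qquad 1+\frac2\rho\le\kappa(\rho)\le1+\frac{\pi}{(4-\pi)\rho}.$$
- There is a universal $\rho_c\in[2/3,\pi/4]$ such that
$$\mathbb P(\Pi^*>z)=z^{-\kappa^*(\rho)+o(1)}\ \text{ with }\kappa^*(\rho)>1\quad\text{if }\rho<\rho_c,\qquad\quad \mathbb P(\Pi^*>z)\asymp\frac1z\quad\text{if }\rho>\rho_c.$$

The functions $\kappa$ and $\kappa^*$ are universal. No smallness of the price impact or of the horizon is assumed. Since the price is affine in the total load, the same statements hold for the load. For one group, under the conditions of Corollary 6.2, the transition takes place at a critical demand charge.

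The main difficulty is that the price feeds back on a nearly empty battery at the same order as the constraint does. We show that local noise makes this feedback negligible on short time windows, outside an event of superpolynomially small probability.

These are statements about the limit $\varepsilon\to0$, and we do not claim heavy tails for fixed $\varepsilon$. Our holding and terminal costs are Lipschitz, whereas those of the explicit case in [1] are quadratic.

**Structure of the paper.** Section 2 describes the grid. Section 3 derives the large storage limit and bounds its equilibrium. Section 4 constructs the exponents. Section 5 proves the main theorem, and Section 6 draws consequences for tariffs.

## 2 The power grid model

We work on a product space carrying three independent objects:

- the group $\gamma\in\{1,\dots,\Gamma\}$ of a representative node, each group having positive probability;
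- a local Brownian motion $B$;
- a common Brownian motion $B^0$.

They generate the augmented filtration $\mathbb F$, and $B^0$ generates $\mathbb F^0$. We write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for integration over $(\gamma,B)$ with $B^0$ frozen, and $\bar\xi=\bar{\mathbb E}\xi$. For an adapted process, $\bar\xi_t=\mathbb E[\xi_t|\mathcal F^0_t]$.

The net productions of the node and of the rest of the world start from deterministic values and satisfy
$$dQ_t=-a^\gamma(Q_t-m^\gamma(t))dt+\sigma^\gamma dB_t+\sigma^{\gamma0}dB^0_t,\qquad dQ^0_t=-a^0(Q^0_t-m^0(t))dt+\sigma^0dB^0_t .$$
The seasonal profiles $m^\gamma,m^0$ are continuous and periodic, with averages $\langle m^\gamma\rangle,\langle m^0\rangle$.

Fix $T>0$, $s_0>0$ and $\varepsilon\in(0,1]$. A storage action $\alpha$ is *admissible* if it is progressive, square integrable, and
$$S_t=\frac{s_0}\varepsilon+\int_0^t\alpha_s\,ds\ge0\qquad\text{for all }t\le T/\varepsilon^2 .$$

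### 2.1 Electricity spot price

The price is affine in the total load:
$$P_t=p_0+p_1(\bar\alpha_t-\bar Q_t-Q^0_t).\tag{2.1}$$
Its long-run mean without storage is $p_*=p_0-p_1(\mathbb E\langle m^\gamma\rangle+\langle m^0\rangle)$.

### 2.2 Cost functions

Given $P$, the node pays a volumetric charge, a demand charge with coefficient $K^\gamma$, and storage costs:
$$\mathbb E\Big[\int_0^{T/\varepsilon^2}\!\Big(P_t(\alpha_t-Q_t)+\frac{K^\gamma}2(\alpha_t-Q_t)^2+\frac C2\alpha_t^2+\varepsilon^2f(\varepsilon S_t)\Big)dt+g(\varepsilon S_{T/\varepsilon^2})-p_*^\gamma S_{T/\varepsilon^2}\Big].\tag{2.2}$$
The final stock is credited at $p_*^\gamma=p_*-K^\gamma\langle m^\gamma\rangle$, the node's average marginal cost of energy.

**Assumption 2.1.** The constants $p_1,a^0,a^\gamma,K^\gamma,\sigma^\gamma$ are positive. The constants $C,\sigma^0,\sigma^{\gamma0}$ are nonnegative, and $\sigma^0+\sigma^{\gamma0}>0$ for every group. The functions $f,g:\mathbb R\to\mathbb R$ are convex and $C^1$, with bounded derivatives.

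This assumption holds throughout.

**Remark 2.2 (On the scaling).** Cumulative production shocks need a time of order $\varepsilon^{-2}$ to exhaust a stock of order $\varepsilon^{-1}$. The factors in (2.2) make the cost of holding such a stock comparable to the cost of keeping it nonnegative.

### 2.3 Optimality criteria

**Definition 2.3 (Mean field Nash equilibrium).** An admissible $\alpha$ is an equilibrium if it minimizes (2.2) among admissible actions when $P$ is the price (2.1) that $\alpha$ generates.

The central planner is discussed in Section 6.3.

Below, $L$ and $c$ denote positive constants that may change from line to line. A quantity is $O(\delta^\infty)$ if it is $O(\delta^A)$ for every $A$. The space $\mathbb H^2$ of square integrable progressive processes on $[0,T]$ has norm $\|\cdot\|$, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb P)$. We often omit the superscript $\gamma$.

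## 3 A large storage approximation

### 3.1 The rescaled game

Put $\hat K=K+C$ and $\lambda=p_1\mathbb E[1/\hat K]$. With $\tilde Q=Q-\langle m^\gamma\rangle$ and $\tilde Q^0=Q^0-\langle m^0\rangle$, define
$$P^\circ=p_*-\frac{p_1}{1+\lambda}\Big(\tilde Q^0+\bar{\mathbb E}\big[C\tilde Q/\hat K\big]\Big),\qquad\alpha^\circ=\frac{K\tilde Q+p_*-P^\circ}{\hat K}.$$
This pair satisfies (2.1) and
$$P^\circ+K(\alpha^\circ-Q)+C\alpha^\circ=p_*^\gamma.\tag{3.1}$$
It is the equilibrium of the game with $f=g=0$ and no constraint. Let
$$\chi=\frac{p_1}{1+\lambda}\Big(\frac{\sigma^0}{a^0}+\mathbb E\frac{C\sigma^{\gamma0}}{a^\gamma\hat K^\gamma}\Big),\qquad \rho^\gamma=\frac{(K^\gamma\sigma^{\gamma0}+a^\gamma\chi)^2}{(K^\gamma\sigma^{\gamma0}+a^\gamma\chi)^2+(K^\gamma\sigma^\gamma)^2}\in(0,1).\tag{3.2}$$

Integrating the equations for $Q$ and $Q^0$ shows that $\int_0^t\alpha^\circ$ equals $\varsigma W_t$, up to an error bounded by $L(1+|Q_t|+\bar{\mathbb E}|Q_t|+|Q^0_t|)$. Here
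$$W=\sqrt{\rho^\gamma}\,B^0+\sqrt{1-\rho^\gamma}\,B,\qquad\varsigma=\frac{K\sigma^\gamma}{a^\gamma\hat K\sqrt{1-\rho^\gamma}}.$$

To place all the games on one space, we drive the game with parameter $\varepsilon$ by $\varepsilon^{-1}B_{\varepsilon^2\cdot}$ and $\varepsilon^{-1}B^0_{\varepsilon^2\cdot}$. Set $W^\varepsilon_t=(\varepsilon/\varsigma)\int_0^{t/\varepsilon^2}\alpha^\circ$. The supremum of the error over a unit time interval has all moments, uniformly in the interval. Hence, for every $n\ge 2$,
$$\Big\|\sup_{t\le T}|W^\varepsilon_t-W_t|\Big\|_n\le L_n\,\varepsilon^{1-2/n}.\tag{3.3}$$

We change variables by
$$\alpha_{t/\varepsilon^2}=\alpha^\circ_{t/\varepsilon^2}+\varepsilon\varsigma u_t,\qquad P_{t/\varepsilon^2}=P^\circ_{t/\varepsilon^2}+\varepsilon\Pi_t,\qquad X_t=\frac{\varepsilon}{\varsigma}S_{t/\varepsilon^2}.$$
With $x_0=s_0/\varsigma$, the admissible set becomes
$$\mathcal A_\varepsilon=\Big\{u\in\mathbb H^2:\ X_t=x_0+\int_0^tu_s\,ds+W^\varepsilon_t\ge0\text{ on }[0,T]\Big\}.$$

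Expand (2.2) using (3.1), drop the terms that do not depend on $u$, and divide by $\hat K\varsigma^2$. A node knows its group, so this division does not change its best response. The cost and the pricing rule become
$$J(u;\Pi)=\mathbb E\Big[\int_0^T\Big(\frac{u_t^2}2+\mu\Pi_tu_t+\tilde f(X_t)\Big)dt+\tilde g(X_T)\Big],\qquad\Pi=\overline{\ell u}.\tag{3.4}$$
Here $\mu=1/(\hat K\varsigma)$, $\ell=p_1\varsigma$ and $\tilde f=f(\varsigma\,\cdot)/(\hat K\varsigma^2)$, and $\tilde g$ is defined likewise. Note that $\mathbb E[\ell\mu]=\lambda$. The *limit game*, indexed by $\varepsilon=0$, has $W$ in place of $W^\varepsilon$.

**Proposition 3.1 (Convergence of equilibria).** For each $\varepsilon\in[0,1]$ there is a unique equilibrium $(u^\varepsilon,\Pi^\varepsilon)$. As $\varepsilon\to0$, it converges in $\mathbb H^2$ to the equilibrium $(u,\Pi)$ of the limit game.

**Proof.** The set $\mathcal A_\varepsilon$ is closed and convex. For $\varepsilon>0$ it contains $-\dot W^\varepsilon$. For $\varepsilon=0$ it contains the drift $1/X$ of a three-dimensional Bessel process. The functional
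$$\Phi_\varepsilon(u)=\mathbb E\Big[\frac\ell\mu\Big(\int_0^T\big(\tfrac12u_t^2+\tilde f(X_t)\big)dt+\tilde g(X_T)\Big)\Big]+\frac12\|\overline{\ell u}\|^2$$
is continuous, Gateaux differentiable and strongly convex on $\mathbb H^2$. Its first-order condition on $\mathcal A_\varepsilon$ is that of $J(\cdot\,;\overline{\ell u})$, weighted by $\ell/\mu$. So its unique minimizer is the unique equilibrium.

Let $\eta=\varepsilon^{1/4}$ and $v=u+\eta(1+|u|)$. Since $X_t+\int_0^t|u|\ge(x_0+W_t)^+$, we have
$$x_0+\int_0^tv+W_t\ge\eta\big(t+(x_0+W_t)^+\big).$$
Let $v^\varepsilon\in\mathcal A_\varepsilon$ equal $v$ until $x_0+\int v+W^\varepsilon$ vanishes, and $-\dot W^\varepsilon$ afterwards. A switch requires $\sup|W^\varepsilon-W|\ge\eta^2$ or $\min_{t\le\eta}(x_0+W_t)\le\eta$. By (3.3) this has probability $O(\varepsilon^\infty)$. As $\|\dot W^\varepsilon_t\|_4\le L/\varepsilon$, we get $v^\varepsilon\to u$ in $\mathbb H^2$.

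By (3.3), $\Phi_\varepsilon-\Phi_0\to0$ uniformly on $\mathbb H^2$. Hence $\limsup\Phi_0(u^\varepsilon)\le\Phi_0(u)$. The family $u^\varepsilon$ is therefore bounded, and its weak limit points lie in $\mathcal A_0$ and minimize $\Phi_0$. So $u^\varepsilon\to u$ weakly. Strong convexity upgrades this to convergence in norm. ∎

From now on $(u,\Pi,X)$ is the equilibrium of the limit game, unless stated otherwise.

### 3.2 The equilibrium near an empty battery

We use the logarithmic transformation of Fleming [6]. For $x>0$ let
$$V(t,x)=-\log\operatorname{erf}\frac{x}{\sqrt{2(T-t)}},\qquad b=-\partial_xV,\qquad k=-\partial_xb.$$
These functions are nonnegative, extend smoothly by zero to $t=T$, and satisfy $\partial_tV+\frac12\partial_{xx}V=\frac12b^2$. With $w=x/\sqrt{T-t}$ we have $xb=we^{-w^2/2}/\int_0^we^{-y^2/2}dy\in[1-w,1]$. Therefore
$$\frac1x-\frac1{\sqrt{T-t}}\le b(t,x)\le\frac1x.\tag{3.5}$$

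**Lemma 3.2 (Removing the constraint).** Every $u\in\mathcal A_0$ satisfies $\min_{[0,T]}X>0$. The map $u\mapsto\xi=u-b(\cdot,X)$ is a bijection from $\mathcal A_0$ onto $\mathbb H^2$, and $\|u\|^2=\|\xi\|^2+2\mathbb EV(0,x_0)$.

**Proof.** A Brownian motion plus an adapted drift with square integrable paths has a law that is absolutely continuous with respect to Wiener measure [15, Theorem 7.4]. So $\min X=0$ has probability zero.

Let $b_\delta=b(\cdot,X+\delta)$. Itô's formula for $V(t,X_t+\delta)$ gives
$$\|u\|^2=\|u-b_\delta\|^2+2\mathbb EV(0,x_0+\delta).$$
Thus $\|b_\delta\|\le2\|u\|$, and the identity follows by monotone convergence as $\delta\downarrow0$.

Conversely, given $\xi\in\mathbb H^2$, solve $dX=(b(t,X)+\xi)dt+dW$ pathwise while $X>0$, and put $u=b+\xi$. Let $\tau_n$ be the hitting time of $1/n$, capped at $T$. Itô's formula gives
$$2\mathbb EV(\tau_n,X_{\tau_n})+\mathbb E\int_0^{\tau_n}u^2\le2\mathbb EV(0,x_0)+\|\xi\|^2.$$
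Since $V(t,1/n)\to\infty$ locally uniformly in $t<T$, we get $\tau_n\uparrow T$ and $u\in\mathcal A_0$. ∎

**Lemma 3.3 (Best response to a bounded price).** Let $\Pi$ be any bounded progressive process, and let $u$ minimize $J(\cdot\,;\Pi)$ on $\mathcal A_0$. Put $k_s=k(s,X_s)$, $e_{t,s}=\exp(-\int_t^sk)$ and
$$R_t=\mathbb E\Big[\int_t^Te_{t,s}\big(\mu k_s\Pi_s-\tilde f'(X_s)\big)ds-e_{t,T}\,\tilde g'(X_T)\,\Big|\,\mathcal F_t\Big].\tag{3.6}$$
Then $u+\mu\Pi=Y:=b(\cdot,X)+R$ almost everywhere. Moreover $Y_t-Lt$ is a continuous supermartingale, with $L$ independent of $\Pi$.

**Proof.** Replace $\xi$ by $\xi+\eta\beta$, with $\beta$ bounded and progressive. The quotient $D^\eta=(X^\eta-X)/\eta$ solves $\dot D^\eta=\beta-k^\eta D^\eta$, where $k^\eta\ge0$ is a difference quotient of $-b$. Hence
$$|D^\eta|\le\int_0^T|\beta|,\qquad\int_0^T|\dot D^\eta|\le2\int_0^T|\beta|.$$
Since $\min X>0$, almost surely $k^\eta\to k$ uniformly in time, and $D^\eta_s\to D_s=\int_0^se_{t,s}\beta_t\,dt$. By Lemma 3.2 and dominated convergence, optimality gives
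$$\mathbb E\Big[\int_0^T\big(\xi\beta+\mu\Pi(\beta-kD)+\tilde f'(X)D\big)dt+\tilde g'(X_T)D_T\Big]=0.$$
By Fubini's theorem, this means $\xi+\mu\Pi=R$.

The process $R$ is bounded and continuous, and its drift is $k(R-\mu\Pi)+\tilde f'=k\xi+\tilde f'$. Since $\partial_tb+b\,\partial_xb+\frac12\partial_{xx}b=0$, the drift of $b(t,X_t)$ is $-k\xi$. So $Y-\int\tilde f'(X)$ is a local martingale bounded below, hence a supermartingale. ∎

The quantity that governs the premium is
$$H_t=\bar{\mathbb E}[1/X_t].$$

**Proposition 3.4 (Pointwise bounds).** Let $T'<T$. Then $\mathbb E\int_0^{T'}X_t^{-2}dt<\infty$, and almost everywhere on $[0,T']\times\Omega$,
$$\frac1X-L(1+H)\le u\le\frac1X+L,\qquad\frac HL-L\le\Pi\le L(1+H).\tag{3.7}$$
Moreover $\mathbb P(\operatorname{ess\,sup}_{[0,T]}\Pi>z)\le L/z$ for $z>0$.

**Proof.** The integrability follows from Lemma 3.2 and (3.5).

**Step 1. Truncation.** Let $\theta_n$ be the projection onto $[-n,n]$. In the last term of $\Phi_0$, replace the function $v^2/2$ by a primitive of $\theta_n$. The minimizer $u^n$ is a best response to the bounded price $\Pi^n=\theta_n(v^n)$, where $v^n=\overline{\ell u^n}$.

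Add the variational inequalities of $u^n$ and $u$, and use that $\theta_n$ is monotone:
$$c\|u^n-u\|^2\le-\langle\theta_n(v^n)-\Pi,\,v^n-\Pi\rangle\le\|\theta_n(\Pi)-\Pi\|\,\|v^n-\Pi\|.$$
Since $\|v^n-\Pi\|\le L\|u^n-u\|$, we get $u^n\to u$ and $\Pi^n\to\Pi$ in $\mathbb H^2$.

**Step 2. Bounds independent of $n$.** Apply Lemma 3.3 to $\Pi^n$, and set $\hat Y=\overline{\ell Y}/(1+\lambda)$. From $(1+\lambda)\hat Y=v^n+\lambda\theta_n(v^n)$ we obtain $\Pi^n=\theta_n(\hat Y)$.

Let $M\ge0$ be the least constant such that $\Pi^n\ge-M$ almost everywhere. Since $\int_t^Te_{t,s}k_s\,ds\le1$, formula (3.6) gives $Y\ge R\ge-\mu M-L$. Hence $M\le(\lambda M+L)/(1+\lambda)$, that is, $M\le L$. So $R\ge-L$ and $\hat Y\ge-L$, and $\Pi^n=n\wedge\hat Y$ for large $n$.

The process $\hat Y_t-Lt$ is an $\mathbb F^0$-supermartingale. Its mean is right-continuous by Fatou's lemma, so it has a càdlàg version. For $L$ large,
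$$N_t=n\wedge\hat Y_t+L(1+T-t)$$
is then a nonnegative càdlàg supermartingale for $\mathbb F^0$, and by independence also for $\mathbb F$. Let $\tau_y=\inf\{s\ge t:\int_t^sk\ge y\}$. By optional stopping,
$$\mathbb E\Big[\int_t^Te_{t,s}k_sN_s\,ds\,\Big|\,\mathcal F_t\Big]=\int_0^\infty e^{-y}\,\mathbb E[N_{\tau_y}\mathbf 1_{\tau_y\le T}|\mathcal F_t]\,dy\le N_t.$$
Thus $R_t\le\mu N_t+L$ for every $t$. Since $u^n=b+R-\mu\Pi^n$,
$$b(\cdot,X^n)-\mu\Pi^n-L\le u^n\le b(\cdot,X^n)+L.\tag{3.8}$$
At $t=0$, the bound on $R$ gives $(1+\lambda)N_0\le\lambda N_0+L$. So $N_0\le L$, and the maximal inequality gives $\mathbb P(\operatorname{ess\,sup}\Pi^n>z)\le L/z$.

**Step 3. The limit.** Along an almost everywhere convergent subsequence, (3.8) and the maximal inequality pass to the limit. Multiply the limit of (3.8) by $\ell$ and apply $\bar{\mathbb E}$:
$$\overline{\ell b}-\lambda\Pi-L\le\Pi\le\overline{\ell b}+L.$$
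Together with (3.5) and (3.8), this gives (3.7). ∎

## 4 The critical exponents

This section does not involve the game. Fix $\rho\in(0,1]$, let $W=\sqrt\rho\,B^0+\sqrt{1-\rho}\,B$, and let $Z$ be the three-dimensional Bessel process
$$dZ_t=\frac{dt}{Z_t}+dW_t,\qquad Z_0=1.$$
For $r\in(0,1)$ define
$$G_\rho(r)=\bar{\mathbb P}(Z_{1-r^2}\le r).$$
This is the fraction of a population that is nearly empty, given the common noise.

The event $\{Z_{1-r^2r'^2}\le rr'\}$ occurs if $Z_{1-r^2}\le r$ and the solution restarted from $r$ at that time is at most $rr'$ after a further time $r^2(1-r'^2)$. By scaling and independence of increments,
$$G(rr')\ge G(r)\,G'(r'),\tag{4.1}$$
where $G'(r')$ is a copy of $G(r')$ independent of $G(r)$.

**Proposition 4.1 (Moment exponents).**

1. For $q>0$ the limit
$$\zeta_\rho(q)=\lim_{r\to0}\frac{\log\mathbb E[G_\rho(r)^q]}{\log r}$$
exists. It is concave in $q$, $\zeta_\rho(1)=3$, and $\mathbb E[G_\rho(r)^q]\le r^{\zeta_\rho(q)}$ for all $r$.
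2. For $q>1$, $\zeta_\rho(q)$ is nonincreasing in $\rho$. With $\beta=\rho(q-1)$,
$$\frac8\pi\,\frac\beta{1+\beta}\le3-\frac{\zeta_\rho(q)}q\le3\,\frac\beta{1+\beta}.\tag{4.2}$$
3. For $\rho<1$, $\zeta_\rho$ is differentiable at $1$. If $D(\rho)=3-\zeta_\rho'(1)$, then $D(\rho)/\rho$ is nondecreasing, with values in $[8/\pi,3]$.

**Proof. Step 1. Existence.** As $Z$ has the law of the norm of a Brownian motion in $\mathbb R^3$, we have $\mathbb EG(r)\asymp r^3$ on $(0,1)$. Also $\mathbb E[G^q]\ge(\mathbb EG)^{q\vee1}$. So $s\mapsto-\log\mathbb E[G(e^{-s})^q]$ is nonnegative and bounded on bounded sets, and it is subadditive by (4.1). Fekete's lemma and Hölder's inequality give part 1. Note that $\zeta_1\equiv3$, since $G_1$ is an indicator.

**Step 2. The upper bound in (4.2).** On Wiener space let $\mathcal T_a\phi(w)=\mathbb E\phi(aw+\sqrt{1-a^2}B)$. For $\rho'<\rho$ we have $G_{\rho'}=\mathcal T_{\sqrt{\rho'/\rho}}\,G_\rho$. Jensen's inequality gives the monotonicity in part 2.

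Nelson's theorem [17] states that $\|\mathcal T_a\phi\|_{1+\beta/a^2}\le\|\phi\|_{1+\beta}$ for $\beta>0$ and $0<a\le1$. It follows that, for fixed $\beta$,
$$\rho\mapsto3-\frac{\zeta_\rho(1+\beta/\rho)}{1+\beta/\rho}\quad\text{is nondecreasing.}\tag{4.3}$$
Its value at $\rho=1$ is $3\beta/(1+\beta)$.

**Step 3. The lower bound in (4.2).** Add the drift $-\vartheta/\sqrt{1-t}$ to $W$ on $[0,1-r^2]$, and let $\mathsf p$ be the resulting probability of $\{Z_{1-r^2}\le r\}$. This drift is a shift of $B^0$ with squared Cameron–Martin norm $2\vartheta^2\rho^{-1}\log(1/r)$. By Hölder's inequality,
$$\mathsf p\le\|G(r)\|_q\,r^{-\vartheta^2/\beta}.$$

In the time $s=-\log(1-t)$, the process $U=Z/\sqrt{1-t}$ has unit diffusion coefficient and drift $1/U+U/2-\vartheta$. The event becomes $\{U_s\le1\}$ at $s=2\log(1/r)$.

Let $\mathbb Q$ be the law under which the drift is $1/U-U/2$, with driving Brownian motion $w$. Under $\mathbb Q$, $U$ is the norm of an ergodic Ornstein–Uhlenbeck process whose invariant law is standard Gaussian in $\mathbb R^3$. So $\mathbb Q(U_s\le1)$ has a positive limit. The log-density of the first law with respect to $\mathbb Q$ is
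$$\int_0^s(U-\vartheta)\,dw-\frac12\int_0^s(U-\vartheta)^2.$$
By the ergodic theorem it equals $-\nu s/2+o(s)$, $\mathbb Q$-almost surely, where $\nu=3-2\vartheta\sqrt{8/\pi}+\vartheta^2$. Hence $\mathsf p\ge r^{\nu+o(1)}$, and $\zeta(q)/q\le\nu+\vartheta^2/\beta$. Minimizing over $\vartheta$ gives the claim.

**Step 4. Differentiability.** Replace $1/x$ by its tangent line for $x<1/n$. The resulting drifts are convex, Lipschitz and increasing in $n$. By comparison for ordinary differential equations, the solutions are continuous convex functionals of the driving path, and they increase almost surely to $Z$. So, up to a null set, $\{Z_{1-r^2}\le r\}=\{W\in A\}$ for a closed convex set $A$.

Let $N$ and $N'$ be the vectors of the first $n$ Schauder coefficients of $B^0$ and $B$, and put $\phi(x)=\mathbb P(W\in A\,|\,N=x)$. Gaussian measures are log-concave [3], so $\phi$ is log-concave. Since $\rho<1$, it is smooth and positive, with
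$$\nabla\log\phi(x)=\sqrt{\frac\rho{1-\rho}}\;\mathbb E[N'\,|\,W\in A,\,N=x].$$
By Jensen's inequality, a standard Gaussian variable conditioned on an event of probability $\phi$ has mean at most $\sqrt{2\log(1/\phi)}$. Therefore $|\nabla\log\phi|^2\le\omega\log(1/\phi)$, where $\omega=2\rho/(1-\rho)$.

Let $\psi(q)=\log\mathbb E[\phi(N)^q]$. A probability measure with a log-concave density with respect to the standard Gaussian satisfies the Poincaré inequality with constant $1$ [4]. For the density proportional to $\phi^q$, this gives
$$\psi''(q)=\operatorname{Var}(\log\phi)\le\omega|\psi'(q)|.$$
The function $\psi$ is convex and nonincreasing, with $\psi(0)=0$. So $|\psi'(q)|\le2|\psi(1)|$ for $q\ge1/2$, and $\psi(q)-\omega|\psi(1)|q^2$ is concave there.

Now $\psi(1)=\log\mathbb EG(r)$, and $\phi(N)\to G(r)$ almost surely as $n\to\infty$. Letting $n\to\infty$ and then $r\to0$, we find that $\zeta(q)+3\omega q^2$ is convex on $[1/2,\infty)$. Since $\zeta$ is also concave, it is differentiable at $1$.

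Finally, $D(\rho)/\rho$ is the derivative at $\beta=0$ of the expression in (4.3). So part 3 follows from (4.2) and (4.3). ∎

**Definition 4.2 (Critical correlation and tail exponents).** Let
$$\rho_c=\sup\{\rho\in(0,1):D(\rho)<2\}.$$
Let $\kappa(\rho)$ be the root $q>1$ of $\zeta_\rho(q)=q$. For $\rho<\rho_c$, let $\kappa^*(\rho)$ be the root $q>1$ of $\zeta_\rho(q)=q+2$.

By part 3, $D$ is strictly increasing. Hence $\zeta_\rho'(1)>1$ for $\rho<\rho_c$, and $\zeta_\rho'(1)<1$ for $\rho>\rho_c$. By (4.2), $\zeta_\rho(q)<q$ for large $q$, because $3-8/\pi<1$. Concavity then shows that each root exists and is unique. It also shows that, for $q>1$, $\zeta_\rho$ lies strictly above the corresponding line before the root and strictly below it afterwards. Proposition 4.1 gives
$$\frac23\le\rho_c\le\frac\pi4,\qquad 2\le\rho\,(\kappa(\rho)-1)\le\frac\pi{4-\pi},\qquad2\le\frac{\rho\,\kappa^*(\rho)}{1-\rho}\le\frac\pi{4-\pi}.\tag{4.4}$$

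The next lemma turns moments into tail probabilities.

**Lemma 4.3.** Let $d\in\{0,2\}$ and $q>1$, with $\zeta_\rho(q)<q+d$. There is $p>1$ with the following property. For every $q'>q$ and all large $z$, some $r\le1/2$ satisfies
$$r^{-d}\,\mathbb P\big(G(r)^p>rz\big)\ge z^{-q'}.$$

**Proof.** Choose $r_0\le1/2$ and then $p>1$ so that $\mathbb E[G(r_0)^{pq}]>r_0^{q+d}$. Put $\Xi=G(r_0)^p/r_0$. The convex function $s\mapsto r_0^{-d}\mathbb E[\Xi^s]$ is at most $1$ at $s=1$ and exceeds $1$ at $s=q$. So $\log\Xi$ has a positive finite mean $M$ under the law tilted by $\Xi^q$.

Fix $\eta>0$, and take $n=\lceil(1+\eta)M^{-1}\log z\rceil$ independent copies $\Xi_i$. By the law of large numbers, the event $z<\prod\Xi_i\le z^{1+2\eta}$ has tilted probability tending to one. For large $z$, its original probability is therefore at least $\frac12r_0^{dn}z^{-q(1+2\eta)}$. Take $r=r_0^n$ and $\eta$ small, and use (4.1). ∎

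The last tool is a coupling by change of measure in the spirit of [2], applied to the local noise alone.

**Lemma 4.4 (Comparison).** Fix $\rho\in(0,1)$, $p>1$ and $\Theta>0$. Let $X>0$ satisfy $dX=(1/X+\xi)ds+dW$ on $[t-\tau,t]$, and let $\theta\ge0$ be a process that depends only on $B^0$. For each $r\le1/2$ there is a copy $G'(r)$ of $G_\rho(r)$ such that, on the event $\{\int_{t-\tau}^t\theta^2\le\Theta\}$:

- (a) if $\xi\ge-\theta$, then $\bar{\mathbb P}(X_t\le r\sqrt\tau)\le L\,G'(r)^{1/p}$;
- (b) if $\xi\le\theta$ and $X_{t-\tau}\le\Theta\sqrt\tau$, then $\bar{\mathbb P}(X_t\le2r\sqrt\tau)\ge G'(r)^p/L$.

The constant $L$ depends only on $\rho$, $p$ and $\Theta$.

**Proof.** Let $\Lambda=\sqrt{\tau/(1-r^2)}\in[\sqrt\tau,2\sqrt\tau]$. Let $Z^h$ solve $dZ=(1/Z+h)ds+dW$, starting from $\Lambda$ at time $t-\tau$. By scaling, $G'(r)=\bar{\mathbb P}(Z^0_t\le r\Lambda)$ is a copy of $G(r)$.

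With $B^0$ frozen, a drift $h\in L^2$ that depends only on $B^0$ is a deterministic shift of $B$. By the Cameron–Martin theorem, $Z^h$ stays positive. By Hölder's inequality,
$$G'(r)^p/L\le\bar{\mathbb P}(Z^h_t\le r\Lambda)\le L\,G'(r)^{1/p},$$
where $L$ depends only on $\rho$, $p$ and a bound on $\int h^2$.

For (a), take $h=-\theta-2/\sqrt\tau$. The difference $Z^h-X$ is absolutely continuous and starts below $2\sqrt\tau$. Wherever it is positive, its derivative is at most $-2/\sqrt\tau$. Hence $Z^h_t\le X_t$. For (b), take $h=\theta+\Theta/\sqrt\tau$. The same argument gives $X_t\le Z^h_t$. ∎

## 5 Tails of the equilibrium price

We return to the limit game. Fix $I=[t_1,t_2]$ with $0<t_1<t_2<T$, and fix $T'\in(t_2,T)$. Write
$$F_t(r)=\bar{\mathbb P}(X_t\le r).$$

### 5.1 The feedback of the price on short windows

By (3.7), the drift of $X$ differs from the Bessel drift by at most $L(1+H)$. To apply Lemma 4.4 we need to bound $\int H^2$, outside an event much rarer than those whose probability we want to compute.

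**Proposition 5.1.** Let $\mathcal E_\delta$ be the event that $\int_{t-\delta}^tH_s^2\,ds\le10$ for all $t\in I$. Then $\mathbb P(\mathcal E_\delta^c)=O(\delta^\infty)$.

**Proof. Step 1. A pathwise bound.** Let $J\subset[0,T']$ be an interval. Split it at the last time when $X\le\sqrt{|J|}$, or at its left endpoint if there is no such time. On the first part, $\int u=\Delta X-\Delta W\le\sqrt{|J|}+\operatorname{osc}_JW$. On the second part, $u\le|J|^{-1/2}+L$ by (3.7). This proves the first inequality below. The second follows by multiplying by $\ell$, applying $\bar{\mathbb E}$ and using (3.7):
$$\int_Ju\le L\sqrt{|J|}+\operatorname{osc}_JW,\qquad\int_JH\le L\big(\sqrt{|J|}+\operatorname{osc}_JB^0\big).\tag{5.1}$$

The first inequality allows us to discretize time. Let $I'\subset[0,T']$ be a compact interval and $\eta>0$. Let $\mathcal G\subset I'$ be a grid of $O(r^{-2-\eta})$ points, with mesh at most $r^{2+\eta}$, containing the endpoints. Let $\omega_r$ be the $\bar{\mathbb P}$-probability that $W$ oscillates by more than $r$ on some cell. For small $r$,
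$$\sup_{s\in I'}F_s(r)\le\max_{s\in\mathcal G}F_s(4r)+\omega_r,\qquad\mathbb E\omega_r=O(r^\infty).\tag{5.2}$$

**Step 2. The population does not concentrate near zero.** We claim that for every $A$ there is $c>0$ such that, for small $r$,
$$\mathbb P\Big(\sup_{s\in[t_1/2,\,t_2]}F_s(r)>r^c\Big)\le r^A.\tag{5.3}$$
By (5.2) and a union bound, it suffices to prove this at a fixed $s$, with constants independent of $s$.

Let $\mathcal J$ be the set of integers $j$ with $r\le2^{-j}\le\sqrt r$, and let $n=|\mathcal J|\asymp\log(1/r)$. Put $J_j=[s-4^{-j},s]$ and
$$N_j=2^j(B_s-B_{s-4^{-j}}),\qquad O_j=2^j\operatorname{osc}_{J_j}B^0.$$
Suppose that $X_s\le r$. Since $X\ge0$ and $u\ge-L(1+H)$, the increment of $W$ over $J_j$ is at most $r+L\int_{J_j}(1+H)$. Every $\rho^\gamma$ is less than $1$, so (5.1) gives
$$N_j\le L(1+O_j)\qquad\text{for all }j\in\mathcal J.\tag{5.4}$$

The variables $o_i=2^i\operatorname{osc}_{J_i\setminus J_{i+1}}B^0$ are independent and identically distributed, and have all exponential moments. Moreover $O_j\le\sum_{i\ge j}2^{j-i}o_i$. Hence $\sum_{\mathcal J}O_j\le\sum_iw_io_i$, with weights $0\le w_i\le2$ of sum $2n$. By Jensen's inequality, $\mathbb E\exp\sum_{\mathcal J}O_j\le(\mathbb Ee^{2o_i})^n$.

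So, for $M$ large depending on $A$, we have $\sum_{\mathcal J}O_j\le Mn$ outside an event of probability $r^A$. In that case the set $\mathcal J'=\{j\in\mathcal J:O_j\le2M\}$ has at least $n/2$ elements. It depends only on $B^0$.

By (5.4), the event $X_s\le r$ forces
$$\Psi=\sum_{j\in\mathcal J'}\big(N_j-L(1+2M)\big)^+$$
to vanish. Under $\bar{\mathbb P}$, the $N_j$ are standard Gaussian with covariance $2^{-|i-j|}$, a matrix of norm at most $3$. So $\Psi$ has mean $c_1|\mathcal J'|$, with $c_1>0$ depending on $M$, and it is a $\sqrt{3|\mathcal J'|}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
$$F_s(r)\le\bar{\mathbb P}(\Psi=0)\le e^{-c_1^2n/12}\le r^c.$$
This proves (5.3).

**Step 3. Absorbing the feedback.** Fix $t\in I$ and $A$, and put $U_s=\bar{\mathbb E}[X_s^{-2}]$. Since $\mathbb E\int_0^{T'}H<\infty$, there is a deterministic $s'\in[t-2\delta,t-\delta]$ with $\mathbb EH_{s'}\le L/\delta$. All integrals in this step are over $[s',t]$. They are finite almost surely, by Proposition 3.4.

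By the Cauchy–Schwarz inequality, $H_s\le1/r+\sqrt{F_s(r)U_s}$. Take $r=\sqrt\delta$ and use (5.3). Outside an event of probability $\delta^A$,
$$\int H^2\le4+2\delta^c\int U.\tag{5.5}$$

Next, apply Itô's formula to $\log X$, use the lower bound on $u$ in (3.7), and apply $\bar{\mathbb E}$ and Jensen's inequality:
$$\frac12\int U\le\log\bar X_t+\log H_{s'}+L\int(1+H^2)-\int\bar{\mathbb E}\big[\sqrt{\rho^\gamma}/X_s\big]\,dB^0_s.$$
The stochastic integral has quadratic variation at most $\int H^2$. By the exponential martingale inequality, the last term is at most $\frac12\int H^2+A\log(1/\delta)$ outside an event of probability $\delta^A$. By Markov's inequality, each logarithm is at most $(A+1)\log(1/\delta)$ outside an event of probability $L\delta^A$. Off these events,
$$\int U\le L_A\log(1/\delta)+L\int H^2.$$

Substituting in (5.5) gives $\int H^2\le5$ for small $\delta$. Every window $[t-\delta,t]$ with $t\in I$ is covered by two windows from a fixed family of $O(1/\delta)$ such windows. Since $A$ is arbitrary, a union bound ends the proof. ∎

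### 5.2 Power law and phase transition

**Theorem 5.2.** Under Assumption 2.1, let $\Pi$ be the equilibrium premium of the limit game. Let $\rho=\max_\gamma\rho^\gamma$, with $\rho^\gamma$ given by (3.2), and let $\Pi^*=\operatorname{ess\,sup}_{t\in I}\Pi_t$. The following hold as $z\to\infty$.

1. For almost every $t\in I$, and uniformly over these $t$,
$$\mathbb P(\Pi_t>z)=z^{-\kappa(\rho)+o(1)}.$$
2. If $\rho<\rho_c$, then
$$\mathbb P(\Pi^*>z)=z^{-\kappa^*(\rho)+o(1)}.$$
In particular $\mathbb E\Pi^*<\infty$.
3. If $\rho>\rho_c$, then
$$c/z\le\mathbb P(\Pi^*>z)\le L/z.$$
In particular $\mathbb E\Pi^*=\infty$.

The quantities $\rho_c$, $\kappa$ and $\kappa^*$ are those of Definition 4.2, and they satisfy (4.4).

**Proof.** The upper bound in part 3 is contained in Proposition 3.4. For the other bounds, (3.7) allows us to replace $\Pi$ by $H$. Write $\zeta=\zeta_\rho$, and let $\gamma_*$ be a group with $\rho^{\gamma_*}=\rho$.

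**Step 1. Upper bounds in parts 1 and 2.** For part 1, let $d=0$ and $q\in(1,\kappa)$. For part 2, let $d=2$ and $q\in(1,\kappa^*)$. Then $\zeta(q)>q+d$. Choose $p>1$ and $\eta>0$ with $\zeta(q)/p\ge q+d+2\eta$.

Apply Lemma 4.4(a) to each group, with $\tau=\delta$ and $\theta=L(1+H)$. By Proposition 4.1 and Jensen's inequality, for $t\in I$ and $r\le4$,
$$\mathbb E[F_t(r)^q;\mathcal E_\delta]\le L(r/\sqrt\delta)^{\zeta(q)/p}\le L\delta^{-2q}r^{q+d+2\eta}.$$
The first inequality is trivial when $r>\sqrt\delta/2$, and the second uses $\zeta(q)\le3q$. When $d=2$, (5.2) then gives, for $r\le1$,
$$\mathbb E\Big[\sup_{t\in I}F_t(r)^q;\mathcal E_\delta\Big]\le L\delta^{-2q}r^{q+\eta}.$$

Now use
$$H_t\le1+\sum_{n\ge0}2^{n+1}F_t(2^{-n}).$$
By Minkowski's inequality, $\|H_t\mathbf 1_{\mathcal E_\delta}\|_q\le L\delta^{-2}$ if $d=0$, and $\|\sup_IH\,\mathbf 1_{\mathcal E_\delta}\|_q\le L\delta^{-2}$ if $d=2$. In each case, Proposition 5.1 bounds the probability of exceeding $z$ by
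$$L\delta^{-2q}z^{-q}+O(\delta^\infty).$$
Take $\delta=z^{-\eta'}$ with $\eta'$ arbitrarily small, and let $q$ increase to the exponent.

**Step 2. Lower bound in part 1.** By (3.7), Lemma 4.4(b) applies to the group $\gamma_*$ on $[0,t]$ with a constant $\theta$, uniformly in $t\in I$. For $r\le1/2$ and any fixed $p>1$, it gives
$$H_t\ge\frac{F_t(2r\sqrt t)}{2r\sqrt t}\ge c\,\frac{G'(r)^p}r.$$
The bound follows from Lemma 4.3, with $d=0$ and any $q>\kappa$.

**Step 3. An occupation inequality for the peak.** Choose $y$ such that the event $E=\{\gamma=\gamma_*,\,X_{t_1}\le y\}$ has positive probability. Let $\tau=t_2-t_1$, and let $\hat W$ be the increments of $\sqrt\rho\,B^0+\sqrt{1-\rho}\,B$ after $t_1$. With $L_0$ the constant of (3.7), define
$$d\hat X_s=(1/\hat X_s+L_0)\,ds+d\hat W_s,\qquad\hat X_0=y.$$
Put $\hat H_s=\bar{\mathbb E}[1/\hat X_s]$ and $\hat F_s(r)=\bar{\mathbb P}(\hat X_s\le r)$.

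On $E$ we have $X_{t_1+s}\le\hat X_s$, so $H_{t_1+s}\ge\bar{\mathbb P}(E)\hat H_s$. The factor $\bar{\mathbb P}(E)$ is independent of $\hat H$ and is not almost surely zero. It therefore suffices to prove the remaining lower bounds for $\hat H^*=\operatorname{ess\,sup}_{[0,\tau]}\hat H$.

Let $z>1/y$. By Fatou's lemma, the set $\{s:\hat H_s>z\}$ is open, and it does not contain $0$. So its infimum $\sigma$ is an $\mathbb F^0$-stopping time, counted from $t_1$. On $\{\sigma<\tau\}$ we have $\hat H_\sigma\le z$ and $\hat H^*>z$.

A three-dimensional Bessel process started at $x$ spends an expected time at most $2r^3/(3x)$ below $r$, by the formula for the Green function of $\mathbb R^3$. After $\sigma$, the process $\hat X$ dominates such a process. Hence
$$\mathbb E\int_{\sigma\wedge\tau}^\tau\hat F_s(r)\,ds\le r^3\,\mathbb E[\hat H_\sigma;\sigma<\tau]\le r^3z\,\mathbb P(\hat H^*>z).$$
If $\hat F_s(r)>rz$, then $\hat H_s>z$ and $s\ge\sigma$. So for every $r>0$,
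$$z\,\mathbb P(\hat H^*>z)\ge r^{-3}\int_{\tau/2}^\tau\mathbb E\big[\hat F_s(r);\,\hat F_s(r)>rz\big]ds.\tag{5.6}$$

**Step 4. Lower bound in part 2.** For $s\in[\tau/2,\tau]$ and $r\le1/2$, Lemma 4.4(b) gives $\hat F_s(2r\sqrt\tau)\ge G'(r)^p/L$. Using (5.6) at the radius $2r\sqrt\tau$, we obtain
$$\mathbb P(\hat H^*>z)\ge c\,r^{-2}\,\mathbb P\big(G(r)^p>Lrz\big).$$
The bound follows from Lemma 4.3, with $d=2$ and any $q>\kappa^*$.

**Step 5. Lower bound in part 3.** Now $\zeta'(1)<1$, so there are $q\in(0,1)$ and $p>1$ with $\zeta(q/p)>q+2$. Fix $z$. By Lemma 4.4(a) with $\theta=0$, uniformly in $s\in[\tau/2,\tau]$,
$$\mathbb E\big[\hat F_s(r);\,\hat F_s(r)\le rz\big]\le(rz)^{1-q}\,\mathbb E[\hat F_s(r)^q]\le Lz^{1-q}r^{1-q+\zeta(q/p)}=o(r^3).$$

On the other hand, $\mathbb E\hat F_s(r)\ge cr^3$ for $r\le1$. Indeed, $\hat X$ is monotone in its starting point and symmetric with respect to its speed measure $\mathfrak m(dx)=x^2e^{2L_0x}dx$. Therefore
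$$\mathfrak m([y,y+1])\,\mathbb P_y(\hat X_s\le r)\ge\int_y^{y+1}\mathbb P_x(\hat X_s\le r)\,\mathfrak m(dx)=\int_0^r\mathbb P_x\big(\hat X_s\in[y,y+1]\big)\,\mathfrak m(dx).$$
The last integrand is bounded below for $x\le1$ and $s\in[\tau/2,\tau]$. This is clear for the Bessel process, and the Cameron–Martin theorem extends it to the added constant drift.

Letting $r\to0$ in (5.6) gives $z\,\mathbb P(\hat H^*>z)\ge c$, with $c$ independent of $z$. ∎

**Remark 5.3 (The mechanism).** The two equations in Definition 4.2 can be read as follows. Batteries at level $r$ buy at rate $1/r$, so they contribute about $F_t(r)/r$ to the premium. The $q$-th moment of this contribution behaves like $r^{\zeta(q)-q}$. Such an episode lasts a time $r^2$, so the peak has $r^{-2}$ occasions to see one. This explains the additional $2$ in the equation for $\kappa^*$.

## 6 Interpretations

### 6.1 Back to the original grid

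Peaks are measured through averages over metering periods. For $0<\delta<t_2-t_1$ let
$$M^{\varepsilon,\delta}=\sup_{[t,t+\delta]\subset I}\frac1\delta\int_t^{t+\delta}\frac{P_{s/\varepsilon^2}-P^\circ_{s/\varepsilon^2}}\varepsilon\,ds,$$
where $P$ is the equilibrium price of Section 2. By (2.1), $M^{\varepsilon,\delta}/p_1$ is the rescaled metered peak of the load in excess of its reference value.

**Corollary 6.1.** The limit $\lim_{\delta\to0}\lim_{\varepsilon\to0}\mathbb EM^{\varepsilon,\delta}$ equals $\mathbb E\Pi^*$. It is finite if $\rho<\rho_c$ and infinite if $\rho>\rho_c$.

**Proof.** For fixed $\delta$, the metered peak is a Lipschitz functional on $L^2(0,T)$. So Proposition 3.1 gives the inner limit. The metered peak of $\Pi$ lies between $-L$ and $\Pi^*$, and it tends to $\Pi^*$ as $\delta\to0$ by Lebesgue's differentiation theorem. We conclude by Fatou's lemma and Theorem 5.2. ∎

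When $C=\sigma^0=0$, the reference price $P^\circ$ is deterministic, and the premium carries all the randomness of the price.

### 6.2 A critical demand charge

**Corollary 6.2.** Let $\Gamma=1$, $C>0$ and $\sigma^0>0$. Let
$$\rho_\infty=\frac{(\sigma^{10})^2}{(\sigma^{10})^2+(\sigma^1)^2}$$
be the share of common noise in a node's own production.

- If $\rho_\infty<\rho_c$, which holds when $\rho_\infty<2/3$, there is $K_c\in(0,\infty)$ such that $\mathbb E\Pi^*=\infty$ for $K<K_c$ and $\mathbb E\Pi^*<\infty$ for $K>K_c$.
- If $\rho_\infty\ge\rho_c$, which holds when $\rho_\infty\ge\pi/4$, then $\mathbb E\Pi^*=\infty$ for every $K>0$.

**Proof.** By (3.2),
$$\sqrt{\frac\rho{1-\rho}}=\frac{\sigma^{10}}{\sigma^1}+\frac{a^1}{\sigma^1}\cdot\frac{p_1}{K+C+p_1}\Big(\Big(1+\frac CK\Big)\frac{\sigma^0}{a^0}+\frac CK\,\frac{\sigma^{10}}{a^1}\Big).\tag{6.1}$$
So $\rho$ decreases strictly and continuously from $1$ to $\rho_\infty$ as $K$ goes from $0$ to $\infty$. Apply Theorem 5.2. ∎

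With a weak demand charge, all batteries follow the same price signal and run low together. A stronger charge makes each battery absorb its owner's local shocks, which spreads out the storage levels.

Take the noise, price and usage parameters of [1, Section 5]: $a^1=a^0=1$, $\sigma^1=\sigma^0=0.8$, $\sigma^{10}=0.3$ and $p_1=C=5$. Then (4.4) and (6.1) give $2.4<K_c<3.8$. The value $K=10$ used there gives $\rho\approx0.39$, $6.1<\kappa<10.5$ and $3.1<\kappa^*<5.8$.

With several groups, the group with the largest $\rho^\gamma$ sets the exponents and the phase, however small its share of the population.

### 6.3 Decentralized against centralized management

The central planner of [1] minimizes the nodes' average cost plus the bill of the rest of the world, taking its price impact into account. The volumetric terms add up to $p_0x+p_1x^2$, where $x$ is the total load. As observed in [1], the planner's first-order condition is that of the game with slope $2p_1$. This remains true under the constraint, because the admissible set is the same convex set in both problems.

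Suppose that the planner's final stock is valued with the $p_*^\gamma$ computed from this slope. Then all our results apply to the planner's load, with $2p_1$ in place of $p_1$. Under the hypotheses of Corollary 6.2, the right side of (6.1) is strictly increasing in $p_1$. The planner therefore has a strictly larger $\rho$ than the market and, when $\rho_\infty<\rho_c$, a strictly larger critical demand charge. For tariffs between the two thresholds, the limiting expected peak is finite under decentralized management and infinite under centralized management.

### 6.4 Conclusion

In the large storage limit, forbidding negative stocks turns Gaussian shocks into power-law price spikes. Away from $\rho_c$, the effective share of common noise alone decides whether their peak has a finite mean. We have not determined the exact value of $\rho_c$ or the behaviour of the peak at $\rho_c$. Upper bounds on capacity and power, and tail estimates uniform in $\varepsilon$, also remain open.
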